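# Taking turns: a square-root law for efficient pure equilibria in discrete first-price auctions without ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** When values and bids are discrete, a first-price auction need not have a pure-strategy equilibrium. We ask how many bidders it takes to restore one, assuming risk neutrality, independent and identically distributed values, a common evenly spaced grid, and no sale in the event of a tie. With $S$ equally likely values and at least three bidders, a symmetric pure equilibrium is known to require about $S\ln 2$ bidders. We show that $\sqrt{2S}+6$ bidders suffice if they may use different strategies. The equilibrium is efficient, in the sense that any winner has the highest value. For every log-concave distribution, $\sqrt{2/p}+6$ bidders suffice, where $p$ is the probability of the top value. The bound for uniform values is sharp up to an additive constant: with at least three but fewer than $\sqrt{2S}-O(1)$ bidders, no pure equilibrium is efficient. Finally, for every number of bidders $n$, we give a log-concave distribution with $p$ of order $n^{-4}$ and no pure equilibrium at all.

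**Keywords:** First-Price Auctions, Discrete Values, Pure Equilibrium, Asymmetry, Efficiency

**JEL Codes:** C62, C72, D44

## 1 Introduction

The textbook first-price auction has an equilibrium with two attractive features: nobody randomises, and the winner is the bidder who values the object most. Once values and bids are confined to a grid, as they are in the laboratory, such an equilibrium may fail to exist. Enough competition brings it back, since bidders who face very many rivals simply bid one increment below their value. How much competition is enough?

The closest answer is due to Rasooly and Gavidia-Calderon (2020), henceforth RG. They consider $n$ bidders whose values and bids lie in $\{0,1,\dots,x\}$. For uniform values, and under the rule that tied bidders lose, their Proposition 3 shows that there is no symmetric pure equilibrium if $n\ge3$ and

$$x>\frac{2^{1/(n-1)}}{2^{1/(n-1)}-1}\approx\frac{n-1}{\ln 2}.$$

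Thus the number of bidders must be proportional to the number of values. RG also find an asymmetric equilibrium with three bidders. On the basis of computations for small games, however, they conjecture that larger discrete auctions commonly lack pure equilibria of any kind.

Other work leaves this question open. Pure equilibria exist when only the bids are discrete (Chwe, 1989; Athey, 2001). With discrete values, Dekel and Wolinsky (2003) show that bidding just below one's value is the only rationalisable behaviour in large auctions, and Robles and Shimoji (2012) weaken their conditions. That behaviour is symmetric, so in our model it is subject to RG's bound. Escamocher et al. (2009) and Filos-Ratsikas et al. (2024, 2026) study the complexity of deciding whether a given discrete auction has a pure equilibrium.

In this paper, we work in RG's model without ties and ask how far their impossibility result extends beyond symmetric strategies. We call an equilibrium *efficient* if the object, whenever it is sold, goes to a bidder with the highest value. Every symmetric pure equilibrium has this property.

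We begin with a construction. If the distribution is log-concave and its top value has probability $p$, an efficient pure equilibrium exists whenever $(n-1)(n-6)p\ge2$. In this equilibrium, bidders take turns at rounding their bids down. With 1000 equally likely values, 49 bidders are enough, whereas a symmetric equilibrium requires either two bidders or nearly 700.

We then prove a matching lower bound. With $n\ge3$ bidders and uniform values, there is no efficient pure equilibrium once the number of values exceeds $n^2/2+O(n)$. RG's result therefore extends to all efficient equilibria, but its threshold moves from $n/\ln2$ to $n^2/2$.

Lastly, we give two examples that apply to all pure equilibria, efficient or not. For every $n$, there is a log-concave distribution with $p$ of order $n^{-4}$ and no pure equilibrium. Without log-concavity, existence can fail even if every value has probability at least $1/(50n)$.

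Section 2 sets out the model. Sections 3 and 4 give the construction and the lower bound, Section 5 gives the examples, and Section 6 concludes. The appendix contains the proofs.

## 2 The model

There are $n\ge2$ risk-neutral bidders. Their private values are drawn independently from a common distribution with full support on $\mathbb X=\{0,1,\dots,x\}$, and their bids also lie in $\mathbb X$. We write $S=x+1$ and $p=\mathbb P(v=x)$. A bidder wins, and pays her bid, if and only if it strictly exceeds every other bid. As in RG, an *equilibrium* is a pure-strategy Bayes-Nash equilibrium $(\beta_1,\dots,\beta_n)$ in strategies that are not weakly dominated.

Let
$$F(a)=\mathbb P(v<a),\qquad w(a)=\ln F(a+1)-\ln F(a)\quad(1\le a\le x).$$
The distribution is *log-concave* if $w$ is weakly decreasing. In that case $w(a)\ge w(x)=-\ln(1-p)>p$ for every $a$. The uniform distribution is one example.

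Say that a bidder *uses* a bid if she submits it at some value. The first lemma is essentially contained in RG's Lemmas 2–4.

**Lemma 1.** *In any equilibrium, $\beta_i(0)=0$, $\beta_i(1)\le1$, and $1\le\beta_i(v)\le v-1$ for $v\ge2$. Each $\beta_i$ is weakly increasing. If a bidder uses $b\ge2$, then one of her rivals uses $b-1$.*

Following Athey (2001), we describe strategies by their *cutoffs*. Let $a_i(b)$ be the number of values at which bidder $i$ bids less than $b$, so that $\beta_i(v)=b$ exactly when $a_i(b)\le v<a_i(b+1)$. We call $e_i(b)=a_i(b)-b$ her *margin* at $b$.

**Lemma 2 (Efficiency).** *An equilibrium is efficient if and only if $|a_i(b)-a_j(b)|\le1$ for all $i$, $j$ and $b$.*

A bid $b\ge1$ wins with probability $W_i(b)=\prod_{j\ne i}F(a_j(b))$. Define
$$r_i(b)=\ln\frac{W_i(b+1)}{W_i(b)},\qquad \lambda(k)=\ln\Big(1+\frac1k\Big),\qquad\lambda(0)=\infty.$$
A bidder with value $v\ge b+1$ weakly prefers $b+1$ to $b$ if and only if $r_i(b)\ge\lambda(v-b-1)$. Applying this to the values on either side of $a_i(b+1)$, we see that for $1\le b<x$ every equilibrium satisfies

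$$i\text{ uses }b\ \Longrightarrow\ r_i(b)\le\lambda\big(e_i(b+1)-1\big),\tag{1}$$

$$i\text{ uses }b+1\ \Longrightarrow\ r_i(b)\ge\lambda\big(e_i(b+1)\big).\tag{2}$$

## 3 Asymmetric equilibria

Our first main result is the following.

**Proposition 1.** *Suppose that the distribution is log-concave and that $(n-1)(n-6)\,p\ge2$. Then there is an efficient equilibrium.*

We build the equilibrium from the lowest bid upwards, as RG and Rasooly (2021) do in the symmetric case. Each rival who keeps one more value at $b$ makes it more attractive to bid $b+1$. The choice of cutoffs thus resembles an entry game, which may have no symmetric pure solution but can be solved by letting the players move in a suitable order (compare Berry, 1992). We give priority to the bidders whose previous cutoff was lowest.

Table 1 shows the outcome with four bidders and ten equally likely values. This game has no symmetric equilibrium. It is too small to satisfy our sufficient condition, but the procedure succeeds, as can be checked by hand.

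**Table 1: An efficient equilibrium with $n=4$ and $x=9$**

| Value | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| Bidder 1 | 0 | 0 | 1 | 2 | 3 | 3 | 5 | 5 | 5 | 7 |
| Bidders 2 and 3 | 0 | 0 | 1 | 2 | 3 | 4 | 4 | 5 | 6 | 6 |
| Bidder 4 | 0 | 0 | 1 | 2 | 3 | 4 | 4 | 5 | 6 | 7 |

A rough calculation explains the square. If all cutoffs are within one of each other, the numbers $r_i(b)$ differ across bidders by at most about $2w$. Neighbouring values are willing to raise their bids at thresholds that differ by about $1/k^2$, where $k$ is the margin. The bidders therefore stay together if $2w\le1/k^2$. Since $k\approx1/(nw)$, this amounts to $n^2w\ge2$.

## 4 The limits of efficient equilibria

We now take values to be uniform. Proposition 1 then gives an efficient equilibrium whenever $S\le(n-1)(n-6)/2$. To see what happens for larger $S$, we first locate the margins. Let $B$ be the highest bid used, and write
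$$k(b)=\min_ie_i(b),\qquad Z(b)=\sum_ie_i(b).$$

**Lemma 3 (Margins).** *Suppose that values are uniform, $n\ge3$ and $x\ge2$. In any efficient equilibrium,*
$$k(b)\le\frac{b+n-1}{n-2}\quad(1\le b\le B+1),\qquad Z(b)\ge b-2n-1\quad(1\le b\le B).$$

For $x\le n^2$, it follows that every bid is within an absolute constant of the continuous prediction $(n-1)v/n$. In particular, this is true of the equilibria that Proposition 1 provides for uniform values. Our second main result shows that their range cannot be extended by much.

**Proposition 2.** *There is an absolute constant $\Gamma$ such that, if values are uniform, $n\ge3$ and $S\ge n^2/2+\Gamma n$, then there is no efficient equilibrium.*

Informally, the number of bidders with margin $K+1$ rather than $K$ must grow by about one per bid. While they are a minority, bidders can alternate between the two margins. Once they are a majority, somebody must move to $K+1$ and stay there. She pools two values at some bid $b$ and bids $b+1$ with the next value. But she does not compete against her own pooled values, so she gains less than her rivals do from raising her bid. When $K$ passes $n/2$, her next value prefers to remain at $b$ as well. Most of the proof consists in showing that the bidders cannot escape this by changing the timing of their moves.

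Together, the two propositions give a square-root law.

**Corollary 4.** *With uniform values, an efficient equilibrium exists if $n\ge\sqrt{2S}+6$ and does not exist if $3\le n\le\sqrt{2S}-\Gamma$.*

The restriction to $n\ge3$ is needed, since RG find symmetric equilibria with two bidders. So is the restriction to efficient equilibria, since RG's three-bidder equilibrium exists on arbitrarily large grids. In that equilibrium, one bidder with value 5 outbids another with value 6. Proposition 2 shows that some such misallocation is unavoidable on large grids.

## 5 Inefficient equilibria

Could a much weaker condition than that of Proposition 1 guarantee existence, if misallocation were tolerated? The next result shows that the number of bidders would still have to grow as a power of $1/p$.

**Proposition 3.** *There is an absolute constant $c>0$ such that, for every $n\ge2$, some log-concave distribution with $p\ge c/n^4$ admits no equilibrium.*

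The idea is that some bidder must use two of any $n+1$ consecutive bids. Between them she overtakes a whole number of rival values, which forces a certain rate of substitution to be close to a fraction with denominator at most $n$. We choose the distribution so that this rate has to pass through a gap between such fractions.

We also cannot dispense with log-concavity. For any distribution, $\beta(v)=\max\{v-1,0\}$ is an equilibrium if every value has probability at least $\ln2/(n-1)$, since then $(n-1)w(a)\ge\lambda(1)$ for all $a$. Without a restriction on shape, this linear condition is best possible up to a constant factor.

**Proposition 4.** *For every $n\ge2$, there is a distribution on $\{0,\dots,4\}$ that gives every value probability at least $1/(50n)$ and admits no equilibrium.*

## 6 Concluding remarks

In the first-price auction without ties, restricting attention to symmetric strategies greatly understates the scope for pure equilibria. With uniform values, differences of a single value between bidders' cutoffs reduce the required number of bidders from about $S\ln2$ to about $\sqrt{2S}$. With appreciably fewer bidders than this (but at least three), equilibrium play must involve either randomisation or misallocation.

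Several questions remain. We have not determined whether the uniform auction with four or more bidders has inefficient equilibria on arbitrarily large grids. For log-concave distributions, the smallest $p$ that guarantees some equilibrium lies between the orders $n^{-4}$ and $n^{-2}$, and we have not closed this gap. We have not computed $\Gamma$. Finally, none of our results covers fair tie-breaking.

## Appendix: Proofs

Throughout, we write
$$A(b)=\min_ia_i(b)=b+k(b),\qquad m_i(b)=a_i(b+1)-a_i(b),$$
$$N_i(b)=\sum_{j\ne i}a_j(b),\qquad s(b)=Z(b+1)-Z(b).$$
Bidder $i$ uses $b$ exactly when $m_i(b)>0$. Moreover, $m_i(b)=e_i(b+1)-e_i(b)+1$ and $\sum_im_i(b)=n+s(b)$. For $k\ge1$ we have $1/(k+1)<\lambda(k)<1/k$ and

$$\lambda(k-1)-\lambda(k)\ \ge\ \lambda(k)-\lambda(k+1)=-\ln\Big(1-\frac1{(k+1)^2}\Big)\ \ge\ \frac1{(k+1)^2}.\tag{3}$$

### Proof of Lemma 1

Positive bids are dominated at value 0, so $\beta_i(0)=0$. Every positive bid therefore wins with positive probability, while a bid of 0 never wins. This gives the bounds on $\beta_i(v)$.

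If $2\le v<v'$ and $b=\beta_i(v)>b'=\beta_i(v')$, optimality gives
$$\frac{v-b}{v-b'}\ge\frac{W_i(b')}{W_i(b)}\ge\frac{v'-b}{v'-b'},$$
which is impossible. Finally, if no rival uses $b-1\ge1$, then $W_i(b-1)=W_i(b)>0$, so $b-1$ is strictly better than $b$. $\square$

### Proof of Lemma 2

If $a_j(b)\ge a_i(b)+2$, then bidder $i$ with value $a_i(b)$ outbids bidder $j$ with value $a_i(b)+1$, and she wins if everybody else has value 0. Conversely, if $b=\beta_i(v)>\beta_j(v')$ with $v'>v$, then $a_i(b)\le v$ and $a_j(b)\ge v+2$. $\square$

### Proof of Proposition 1

We will need an elementary inequality.

**Lemma 5.** *Let $k\ge1$ and $R\ge0$ be integers, and put $k'=k+R$ and $R_+=\max\{R,1\}$. Then*
$$(k'+1)^2\Big(\lambda(k)+\frac{\lambda(k')}{R_+}\Big)\le2R_+k'+6.$$

*Proof.* If $R=0$, the left side is at most $2(k+1)^2/k\le2k+6$.

If $R=1$, it equals $(k+2)^2\ln(1+2/k)$. For $k=1$ this is $9\ln3<10$. For $k\ge2$, the trapezium bound $\ln(1+2/k)\le\frac1k+\frac1{k+2}$ shows that it is at most $2k+6+4/k\le2k'+6$.

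If $R\ge2$, then $k'\ge3$. Since $(k+1)\lambda(k)\le2\ln2$ and $\lambda(k)\le\ln2$, we have $(k'+1)\lambda(k)\le(R+2)\ln2\le1.4R$. Also $(k'+1)^2\lambda(k')/R\le(k'+3)/2$. The right side therefore exceeds the left by at least $R(0.6k'-1.4)-0.5k'+4.5\ge0.7k'+1.7$. $\square$

**Step 1: the recursion.** Extend $F$ beyond $S$ by setting $w(a)=w(x)$ for $a>x$. The extended $F$ exceeds 1, but $W_i$ and $r_i$ can still be defined by the same formulas.

We construct cutoffs for all $b\ge1$. Call $b$ *split* if the cutoffs at $b$ are not all equal. Writing $A=A(b)$ and $k=k(b)$, we maintain the following property.

> **(P)** Every cutoff at $b$ is $A$ or $A+1$, $k\ge1$, and $(n-1)w(A)<\lambda(k-1)$. If $b$ is split, then $(n-1)w(A)<\lambda(k)$.

We also ensure that, for every $i$ and $b\ge1$,

$$a_i(b+1)\ge a_i(b),\qquad\lambda\big(e_i(b+1)\big)\le r_i(b)<\lambda\big(e_i(b+1)-1\big).\tag{4}$$

Start from $a_i(0)=0$ and $a_i(1)=2$, so that (P) holds at $b=1$.

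Given (P) at $b$, order the bidders so that those with cutoff $A$ come first. Provisionally set $a_i(b+1)=A+1$ for all $i$, and visit the bidders cyclically in this order. If the visited bidder has $r_i(b)<\lambda(e_i(b+1))$ at the provisional cutoffs, raise $a_i(b+1)$ by one and continue. Otherwise, stop. The procedure terminates because $w>p$ and $\lambda\le\ln2$ on the positive integers.

Let $R$ be the number of complete rounds. The lowest new cutoff is $A'=A+1+R$, and the lowest new margin is $k'=k+R$. Call a bidder *raised* if her new cutoff is $A'+1$, and *unraised* if it is $A'$. The first part of (4) is clear.

Write $r_i=r_i(b)=\sum_{j\ne i}g_j$, where $g_j=\ln F(a_j(b+1))-\ln F(a_j(b))$. Among bidders with the same new cutoff, those earlier in the order have weakly larger $g_i$, and hence weakly smaller $r_i$. The procedure stopped at the first unraised bidder, so

$$r_i\ge\lambda(k')\quad\text{for every unraised }i.\tag{5}$$

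Log-concavity also gives $g_j\ge Rw(A')$ for every $j$.

*Case 1: nobody is raised.* If $R=0$, then $r_i\le(n-1)w(A)<\lambda(k'-1)$ for every $i$, and (P) is inherited because $w(A')\le w(A)$.

If $R\ge1$, the last bidder $j$ in the order had $r_j<\lambda(k'-1)$ when her cutoff last increased, and no rival's cutoff has changed since. She has the largest $r_i$, and $(n-1)w(A')\le r_j$. In both cases, we obtain (4) and (P) at $b+1$.

*Case 2: somebody is raised.* Let $j$ be the last raised bidder. Then

$$r_i\le r_j<\lambda(k')\quad\text{for every raised }i.\tag{6}$$

We claim that

$$(n-1)R_+\,w(A')<\lambda(k').\tag{7}$$

If $R\ge1$, this follows from (6) and $g_i\ge Rw(A')$. If $R=0$ and $b$ is not split, it follows from (6) and $g_i\ge w(A)\ge w(A')$. If $R=0$ and $b$ is split, it follows from (P). In particular, (P) holds at $b+1$.

Since $w(A')>p$ and $\lambda(k')<1/k'$, inequality (7) and our hypothesis give
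$$2R_+k'<\frac{2}{(n-1)p}\le n-6.$$
Hence $2R_+k'+6\le n-1$.

Any two of the $r_i$ differ by at most $w(A')$ if $b$ is not split, and by at most $w(A)+w(A')$ if it is. By (P), (7) and Lemma 5, they therefore differ by at most
$$\frac1{n-1}\Big(\lambda(k)+\frac{\lambda(k')}{R_+}\Big)\le\frac1{(k'+1)^2}.$$
Combining this with (3) and (5) gives $r_i\ge\lambda(k'+1)$ for raised bidders. Combining it with (3) and (6) gives $r_i<\lambda(k'-1)$ for unraised bidders. This proves (4).

**Step 2: best responses.** Define $\beta_i(v)=b$ when $a_i(b)\le v<a_i(b+1)$. Values 0 and 1 bid 0, which is optimal.

Let $v\ge2$, so that $1\le\beta_i(v)\le v-1$. By (4), for $1\le b\le v-1$ we have $r_i(b)\ge\lambda(v-b-1)$ if and only if $v\ge a_i(b+1)$. Thus $(v-b)W_i(b)$ rises weakly up to $b=\beta_i(v)$, falls strictly from there to $b=v$, and is negative thereafter.

Now return to the actual distribution. Let $B$ be the last bid at which every cutoff is at most $S$. By (P), every cutoff at $B+1$ is at least $S$, so all values in $\mathbb X$ bid at most $B$. The actual cutoffs are $\min\{a_i(b),S\}$. The actual probability of winning is therefore equal to $W_i(b)$ for $b\le B$, and at most $W_i(b)$ for $b>B$. Hence $\beta_i(v)$ is the highest best response at each $v\in\{2,\dots,x\}$. Efficiency follows from Lemma 2.

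**Step 3: dominance.** Suppose that some strategy, possibly mixed, weakly dominates $\beta_i$. It must also be a best response. So it earns zero at values 0 and 1 against all rival strategies, and it never bids above $\beta_i(v)$ at $v\ge2$.

It must therefore sometimes bid below $\beta_i(v)$ at some $v\ge2$. Let $b$ be the largest $\beta_i(v)$ among such values. Against rivals who always bid $b-1$, the strategy does strictly worse than $\beta_i$, a contradiction. $\square$

### Proof of Lemma 3

With uniform values, $r_i(b)=\sum_{j\ne i}\ln\big(a_j(b+1)/a_j(b)\big)$. Both bounds hold at $b=1$, and we proceed by induction.

The first bound is equivalent to $(n-1)(k(b)-1)\le A(b)$. It is inherited at $b+1$ if $k(b+1)\le k(b)$. Otherwise, $A(b+1)\ge A(b)+2$, so every cutoff at $b$ is at most $A(b+1)-1$. Every bidder then uses $b$ and has $r_i(b)\ge(n-1)/A(b+1)$. Applying (1) to a bidder with margin $k(b+1)$ gives the bound at $b+1$.

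The second bound is inherited at $b+1\le B$ if $s(b)\ge1$. Otherwise, applying (2) to a bidder who uses $b+1$ gives
$$\frac1{k(b+1)+2}\le r_i(b)\le\frac{n+s(b)}{A(b)}\le\frac nb .$$
Hence $Z(b+1)\ge nk(b+1)\ge b-2n$. $\square$

### Proof of Proposition 2

We prove two statements. First, there are absolute constants $\Lambda$ and $n_0$ such that no efficient equilibrium exists if $n\ge n_0$ and $S\ge n^2/2+3\Lambda n$. Second, for each fixed $n\ge3$, none exists if $S$ is sufficiently large. The proposition follows by choosing $\Gamma\ge3\Lambda$ large enough to cover the finitely many $n<n_0$.

#### First case: large $n$

We take $\Lambda$ to be a large constant, and then $n$ to be large relative to $\Lambda$. Implied constants depend on neither. Suppose that there is an efficient equilibrium.

Since $k(B+1)=x-B$, Lemma 3 gives $B\ge x-x/(n-1)-2$. Consider the *window* of bids
$$n^2/2+\Lambda n\ \le\ b\ \le\ n^2/2+2\Lambda n .$$
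It ends well below both $B$ and $n^2$, so the estimates of Step 1 also hold for the next few bids. By Lemma 3, every margin in the window is $b/n+O(1)$. Hence all these margins are at least $n/2$, $Z(b)=b+O(n)$, and $m_j(b)=O(1)$.

**Step 1: the incentive constraints.** Let $K=b/n+O(1)$ be an integer, and put $\tau_K=(n-1)K+n/2$. All cutoffs at $b$ and $b+1$ equal $b+K+O(1)$, so
$$(b+K)\,r_i(b)=n+s(b)-m_i(b)+O(1/n).$$
Since $\lambda(K)=1/K-1/(2K^2)+O(K^{-3})$ and $b+K=nK+O(n)$, we also have
$$(b+K)\,\lambda(K)=n+\frac{b-\tau_K}K+O(1/n).$$
Thus (1) and (2) yield an absolute constant $C$ such that

$$i\text{ uses }b\text{ and }e_i(b+1)=K+1\ \Longrightarrow\ s(b)\le m_i(b)+\frac{b-\tau_K+C}K,\tag{8}$$

$$i\text{ uses }b+1\text{ and }e_i(b+1)=K\ \Longrightarrow\ s(b)\ge m_i(b)+\frac{b-\tau_K-C}K.\tag{9}$$

Every bid in the window is used and $b-\tau_K=O(n)$, so these inequalities give $s(b)=O(1)$. Enlarging $C$, we may assume that $|s(b)|\le C$.

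**Step 2: the timing.** Let $Y(b)=b-Z(b)$, so that $Y(b+1)=Y(b)+1-s(b)$. We claim that

$$Y(b)\le-n/9\quad\text{for all }b\ge n^2/2+(\Lambda+121)n\text{ in the window.}\tag{10}$$

Suppose that $Y(b)\ge-n/8$. Write $Z(b)=nK+z$ with $-n/4\le z<3n/4$. Then $K$ is one of the margins at $b$, so $K\ge n/2$ and
$$b-\tau_K=Y(b)+z+K-n/2\ \ge\ z-n/8 .$$

If $|z|\le n/4$, then at each of $b$, $b+1$ and $b+2$, at most $n/4+2C$ bidders have a margin other than $K$. Some bidder therefore has margin $K$ at all three. For her, $m_i(b)=m_i(b+1)=1$, and (9) gives
$$s(b)\ge1+\frac{z-n/8-C}K .$$
As $s(b)$ is an integer, we obtain $s(b)\ge1$, and $s(b)\ge2$ if $z\ge n/6$.

If $z>n/4$, some bidder has margin $K$ at $b+1$, and all margins at $b+2$ are at least $K$. She therefore uses $b+1$, and (9) gives $s(b)\ge(z-n/8-C)/K>0$.

Thus $Y$ cannot rise from a level of $-n/8$ or more. Once it falls below $-n/8$, it stays below $-n/8+C+1\le-n/9$.

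Until that happens, $Z$ is strictly increasing. In every $2n$ steps it therefore crosses an entire zone $n/6\le z\le n/4$. The steps that start in this zone raise $Z$ by at least $n/12-C$ in total. Each has $s(b)-1\ge s(b)/2$, so together they lower $Y$ by at least $n/25$. Since $Y\le2n+1$ by Lemma 3, $Y$ falls below $-n/8$ within $120n$ steps. This proves (10).

**Step 3: the contradiction.** Now fix $K=\lfloor(n+3\Lambda)/2\rfloor$, and write $t(b)=b-\tau_K$. Let $b_1$ be the first bid in the window with $Z(b_1)\ge n(K+1)$. Let $b_0$ be the last earlier bid with $Z(b_0)\le nK+n/2$. Since $Z(b)=b+O(n)$, both exist and equal $n^2/2+\frac32\Lambda n+O(n)$. Hence (10) applies, and
$$t(b_0)=Y(b_0)+Z(b_0)-\tau_K\le K-n/9<n-K .$$

At each bid strictly between $b_0$ and $b_1$, a strict majority of the bidders have margin $K+1$. The others have margin $K$, and there is at least one of them. For $b_0<b\le b_1-2$, some bidder thus has margin $K+1$ at both $b$ and $b+1$, and (8) gives
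$$s(b)\le1+\frac{t(b)+C}K .$$

Let $b^*$ be the first bid with $t(b^*)\ge n-K+C$, so that $b^*>b_0$. Since $\Lambda$ is large, $t(b^*+1)+C<K$. Consequently,

$$s(b)\le1\quad\text{for }b_0<b\le\min\{b^*+1,\,b_1-2\},\tag{11}$$

and in this range $s(b)\le0$ whenever $t(b)<-C$.

Suppose that $b_1\le b^*+3$. Summing these bounds, and allowing $C$ for each of the two end steps, gives
$$n/2\le Z(b_1)-Z(b_0)\le n-K+4C+3 .$$
This is false for large $\Lambda$. Hence $b^*,\dots,b^*+3$ all lie strictly between $b_0$ and $b_1$.

Let $b\in\{b^*,b^*+1\}$. Any bidder with margin $K$ at $b+1$ uses $b+1$, so (9) gives $s(b)>m_i(b)$. By (11), $s(b)=1$ and $m_i(b)=0$. In particular, nobody has margin $K$ at both $b^*$ and $b^*+1$.

Since $Z(b^*+2)=Z(b^*)+2$, some bidder has margin $K$ at $b^*$ and margin $K+1$ at $b^*+2$. Her margin at $b^*+1$ must be $K+1$. She therefore has $m_i(b^*)=2$ and uses $b^*+1$. Applying (9) with $K+1$ in place of $K$, and noting that $\tau_{K+1}=\tau_K+n-1$, we obtain
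$$1=s(b^*)\ \ge\ 2+\frac{t(b^*)-(n-1)-C}{K+1}\ \ge\ 2-\frac{K-1}{K+1}\ >\ 1,$$
a contradiction.

#### Second case: fixed $n\ge3$

Implied constants may now depend on $n$. Suppose that efficient equilibria exist for arbitrarily large $S$. By Lemma 3, their highest bids tend to infinity, and the cutoffs at any given bid take finitely many values. A diagonal argument gives cutoffs $a_i(b)$ for all $b\ge1$, every finite initial segment of which occurs in an efficient equilibrium below its highest bid. We study these cutoffs as $b\to\infty$.

**Step 1: the constraints become exact.** By Lemma 3, $k(b)$ and $A(b)$ are both of order $b$. Applying (1) to a bidder who uses $b$ shows that $m_j(b)=O(1)$ for her rivals, and efficiency gives the same for her. Hence $\mu(b)=A(b)/k(b)$ is bounded, and $\mu(b+1)-\mu(b)\to0$.

The sum of the cutoffs is strictly increasing and stays within $n-1$ of $na_i(b)$. Successive bids used by bidder $i$ are therefore at most $2n$ apart.

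If $i$ bids $b$ at value $v$, and $|b'-b|\le2n$, optimality requires
$$\sum_{j\ne i}\ln\frac{a_j(b')}{a_j(b)}\le\ln\frac{v-b}{v-b'} .$$
Multiplying by $A(b)$ gives

$$N_i(b')-N_i(b)\le\mu(b)(b'-b)+o(1).\tag{12}$$

If she also uses $b'$, the reverse inequality holds too. So the distance from $\mu(b)$ to the set of fractions with denominator at most $2n$ tends to zero. This set is discrete and the steps of $\mu$ vanish, so $\mu(b)$ converges to one such fraction $\mu^*$. By integrality, (12) eventually holds with $\mu^*$ in place of $\mu(b)$ and with no error term.

It follows that $N_i(b)/b\to\mu^*$, and so $A(b)/b\to\alpha=\mu^*/(n-1)$. The definition of $\mu$ gives $\mu^*=\alpha/(\alpha-1)$. Hence $\mu^*=n$ and $Z(b)/b\to n/(n-1)$.

There are thus integers $H_i$ such that, for all large $b$, the *shortfall*
$$D_i(b)=H_i-N_i(b)+nb$$
is non-negative, and is zero whenever $i$ uses $b$. Writing $D=\sum_iD_i$, we have
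$$D_i(b+1)=D_i(b)+m_i(b)-s(b),\qquad D(b+1)=D(b)+n-(n-1)s(b),$$

$$D_i(b)-D_j(b)=H_i-H_j+a_i(b)-a_j(b).\tag{13}$$

Evaluating (13) at a bid used by $i$ shows that $H_i-H_j\le1$ for all $i$ and $j$.

**Step 2: the contradiction.** Call a large $b$ a *leap* if $s(b)\ge2$. There are infinitely many leaps, since $Z(b)/b\to n/(n-1)>1$.

At a leap, $D(b)\ge n-2\ge1$, so some bidder $i$ has a positive shortfall. Any such bidder has $m_i(b)=0$, and hence $D_i(b)\ge s(b)\ge2$. Comparing her in (13) with a bidder $j$ who uses $b$ gives $D_i(b)=s(b)=2$ and $H_i=H_j+1$.

The $H_i$ therefore take exactly two values. Call bidders *high* or *low* accordingly. By (13), at every large bid the shortfalls of two high bidders differ by at most one, and no low bidder's shortfall exceeds any high bidder's.

At a leap, then, every high bidder has shortfall 2. At the next bid these shortfalls are zero, and so are those of the low bidders. Thus $D=0$ just after a leap, and $D=n-2$ at a leap. A step with $s(b)=1$ raises $D$ by one, while a step with $s(b)\le0$ raises it by at least $n$. So every step between successive leaps has $s(b)=1$.

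After a given leap, let $b+1$ be the first bid at which all high bidders again have shortfall at least 2. Then $b$ is not a leap, so $s(b)=1$. No high bidder has shortfall 1 at $b$, since it would fall to zero at $b+1$. Some high bidder has shortfall below 2 at $b$, so all of them have shortfall 0. Hence $D(b)=0$ and $D(b+1)=1$, contradicting the choice of $b+1$. $\square$

### Proof of Proposition 3

Let $L$ be a large absolute integer constant, and put
$$Q=5Ln^4,\qquad x=Q/n,\qquad F(a)=e^{-(S-a)/Q}\quad(1\le a\le S).$$
Then $w\equiv1/Q$, so the distribution is log-concave, and $p\ge1/(2Q)$. Implied constants below do not depend on $L$ or $n$.

Suppose that there is an equilibrium. Up to an additive constant, $Q$ times the logarithm of bidder $i$'s payoff is
$$u_i(v,b)=N_i(b)+Q\ln(v-b)\qquad(1\le b<v).$$
For $v\ge2$, write $U_i(v)=u_i(v,\beta_i(v))$ and $d_i(v)=v-\beta_i(v)$.

The top value does not prefer to bid 1, so $Q\ln\frac{x-1}{d_i(x)}\le(n-1)x<Q$. Hence $d_i(x)>Q/(3n)$. Let $d_0=Q/(5n)$, and let $v_0$ be the largest value at which $d_i(v_0)\le d_0$ for some bidder, say bidder 1. Since $d_i(2)=1$, we have $2\le v_0<x$.

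**Step 1: the bidders stay close together.** We use a discrete version of the payoff comparison of Chawla and Hartline (2013). Let $v>v_0$, $b=\beta_i(v)$ and $j\ne i$. Bidder $j$ could bid $b+1$ at value $v$. Since $Q\lambda(v-b-1)\le Q/d_0=5n$, we get

$$U_j(v)-U_i(v)\ \ge\ N_j(b+1)-N_i(b)-5n\ \ge\ a_i(b+1)-a_j(b)-5n.\tag{14}$$

We claim that $U_i(v)-U_j(v)\le5n$ for all $v>v_0$ and all $i\ne j$, and argue by downward induction on $v$. If $v=x$ or $\beta_j(v+1)\ge b$, then $a_j(b)\le v+1\le a_i(b+1)$, and the claim follows from (14). Otherwise $b'=\beta_j(v+1)<b$, and
$$U_i(v+1)-U_i(v)\ge Q\lambda(v-b)\ge Q\lambda(v-b')\ge U_j(v+1)-U_j(v).$$
The claim at $v$ then follows from the claim at $v+1$.

With the roles of $i$ and $j$ reversed in the claim, (14) gives $a_i(b+1)\le a_j(b)+10n$. Applying this to the highest value at which $i$ bids below a given $b$, we conclude that

$$a_i(b)>v_0+1\ \Longrightarrow\ a_i(b)\le a_j(b-1)+10n\quad\text{for all }j\ne i.\tag{15}$$

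**Step 2: choosing $n+1$ bids.** Let
$$d^*=\Big\lfloor\frac{Q}{4n+1/(2n)}\Big\rfloor .$$
Then $d_0<d^*<d_1(x)$. Since $d_1$ rises by at most one from each value to the next, there is a value $v^*$ with $d_1(v^*)=d^*$ and $v^*-v_0\ge d^*-d_0\ge Ln^3/5-1$. Put $b^*=\beta_1(v^*)$.

Apply (15) repeatedly to the largest cutoff, starting at $b^*+1$. At each of the bids $b^*-n,\dots,b^*+1$, the cutoffs lie within $10n$ of each other and exceed $v^*-10n(n+2)>v_0+1$. In particular $b^*-n\ge2$, since the cutoffs at bid 1 are at most 2.

By Lemma 1, some bidder $h$ uses $b^*-n$, and she does so at a value above $v_0$. As she does not prefer $b^*+1$,
$$N_h(b^*+1)-N_h(b^*-n)\le\frac{Q(n+1)}{d_0-n-1}\le6n(n+1).$$
One of her rivals' cutoffs therefore advances by at most $18n$ over these bids. It follows that all cutoffs at these bids lie in an interval of length $38n$, which contains $v^*$.

**Step 3: the contradiction.** Each of the $n+1$ bids $b^*-n,\dots,b^*$ is used, so some bidder $i$ uses two of them. Say that she bids $b$ at value $v$ and $b+\ell$ at value $v'$, where $1\le\ell\le n$. Optimality gives
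$$Q\ln\frac{v'-b}{v'-b-\ell}\ \le\ N_i(b+\ell)-N_i(b)\ \le\ Q\ln\frac{v-b}{v-b-\ell}.$$
By Step 2, $v-b$ and $v'-b$ both equal $d^*+O(n)$. Each of the outer expressions is thus
$$\frac{\ell Q}{d^*+O(n)}=\ell\Big(4n+\frac1{2n}+O\Big(\frac1{Ln}\Big)\Big).$$
For large $L$, the integer $N_i(b+\ell)-N_i(b)-4n\ell$ lies strictly between 0 and $\ell/n\le1$, which is impossible. We may take $c=1/(10L)$. $\square$

### Proof of Proposition 4

Let $\varepsilon=1/(50n)$. Give value 4 probability $3/4$, give each of the values 1, 2 and 3 probability $\varepsilon$, and give value 0 the remainder. Suppose that there is an equilibrium, and call $\beta_j(4)\in\{1,2,3\}$ bidder $j$'s *top bid*. For $b\ge1$, the factor $F(a_j(b))$ equals 1 if her top bid is below $b$, and lies in $[\frac14-3\varepsilon,\frac14]$ otherwise.

Suppose that a bidder's top bid is $b\in\{2,3\}$ and that no rival's is $b-1$. Lowering her bid by one divides her probability of winning by at most $(1-12\varepsilon)^{-(n-1)}<3/2$. It multiplies her gain from winning by at least $3/2$, so it is profitable. Hence a top bid of 3 requires a top bid of 2, and a top bid of 2 requires a top bid of 1.

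Some bidder $i$ therefore has a top bid of 1, and at least one of her rivals has a top bid of 1 or 2. By bidding 3 instead, bidder $i$ multiplies her probability of winning by at least 4 and divides her gain by only 3. This deviation is profitable, so there is no equilibrium. $\square$
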